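# Matchings between clusters of clusters: tight bounds on approximability

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two clusterings can be compared by grouping their clusters into meta-clusters of diameter at most $D$, so as to preserve as many items as possible. Cazals, Mazauric and Tetley formalized this task as the $D$-family-matching and $(k,D)$-family-matching problems. They proved NP-completeness results and asked whether a constant approximation ratio is achievable. APX-hardness was obtained later. We answer the question negatively for both problems and every $D\ge2$, unless P = NP.

More precisely, on $n$ clusters, we approximate the $D$-family-matching problem within $O(n^{1/\lceil D/2\rceil})$. Unless NP ⊆ BPP, this exponent is optimal for $D\in\{3,4,5,6,9,10\}$. It is optimal for all $D\geq3$ if the Erdős girth conjecture holds and NP ⊄ P/poly. For the $(k,D)$-family-matching problem, the ratio $n/2$ is achievable and the ratio $n^{1-\varepsilon}$ is NP-hard, for all fixed $k\ge1$ and $D\ge2$.

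**Key-words:** comparison of clusterings, hardness of approximation, low-diameter decomposition, girth

## 1 Introduction

### 1.1 Clusterings: comparison, complexity and low-diameter subgraphs

**Comparing clusterings.** Different clustering methods rarely agree on a data set, and one of them often splits or merges the clusters found by another. A one-to-one matching cannot describe such differences. Cazals, Mazauric and Tetley [4] therefore match groups of clusters, bounding by $D$ the diameter of each group in the intersection graph.

Their main hardness theorems [4, Theorems 1 and 2] give NP-completeness for $D\ge2$ when the number $k$ of groups is prescribed, and for $D=2$ when it is free. They ask whether these problems belong to APX. The journal version, with Watrigant [5], obtains APX-hardness. We know of no stronger lower bound for intersection graphs. The strong inapproximability in [4, Lemma 3] concerns non-bipartite graphs, which do not arise from two clusterings.

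**Subgraphs of small diameter.** In *single subgraph problems*, one seeks a largest node set inducing diameter at most $D$. For $D\ge2$, the optimal approximation exponent is $1/2$ [14, 1]. Maximum biclique problems are hard to approximate within $n^{1-\varepsilon}$ under the Small Set Expansion Hypothesis and NP ⊄ BPP [13].

In *covering problems*, one minimizes the number of such sets in a partition [17], or maximizes the number of nodes covered by large ones [15]. These objectives do not measure the edge weight kept inside the sets.

In *decomposition methods*, one repeatedly removes a ball with small boundary [2]. This classical technique keeps a fraction $n^{-1/\lfloor D/2\rfloor}$ of the weight. It gives our upper bound for even $D$, but only a ratio $n$ for $D=3$. Edge decompositions of dense unweighted graphs into pieces of diameter three are studied in [10].

### 1.2 Main contributions

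**Rationale.** A solution may use many meta-clusters, so hiding one good meta-cluster does not make an instance hard. Every meta-cluster of a negative instance must be sparse. We achieve this by placing random tests on the edges of a dense graph without short cycles. A dense meta-cluster meets many tests, and it has no short detour around any of them.

Three ingredients come from earlier work. Deleting edges of a high-girth graph to create distant pairs is standard for distance oracles [16], and girth is used in the hardness of spanners [6]. Encoding cliques by auxiliary nodes and paths is standard for diameter problems [14, 1]. Our proof for $D=2$ amplifies a gap through a multiplicative operator norm, in the spirit of [8].

**Contributions.** Section 2 defines the problems. Section 3 gives the lower bounds, and Section 4 the algorithms. Table 1 collects the results. Complete proofs are in the appendices.

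**Table 1.** Approximability for fixed $D$, with $r=\lceil D/2\rceil$.

| Problem | Diameter | Ratio achieved | Ratio excluded | Assumption |
|---|---|---|---|---|
| $\Phi_D$ | $3,4,5,6,9,10$ | $O(n^{1/r})$ | $n^{1/r-\varepsilon}$ | NP ⊄ BPP |
| $\Phi_D$ | $D\ge3$ | $O(n^{1/r})$ | $n^{1/r-\varepsilon}$ | girth conjecture, NP ⊄ P/poly |
| $\Phi_D$ | $D\ge3$ | $O(n^{1/r})$ | $n^{2/(3r-2)-\varepsilon}$ | NP ⊄ BPP |
| $\Phi_D$ | $D\ge3$ | $O(n^{1/r})$ | $n^{1/(4D)}$ | P ≠ NP |
| $\Phi_D$ | $D=2$ | $O(n)$ | every constant | P ≠ NP |
| $\Phi_{k,D}$ | $D\ge2$ | $n/2$ | $n^{1-\varepsilon}$ | P ≠ NP |

## 2 Comparison of clusterings: problems and tools

### 2.1 The two family-matching problems

The *intersection graph* $G=(V,E,w)$ of two clusterings has one node per cluster. Two intersecting clusters are joined by an edge, weighted by the size of their intersection. Every bipartite graph with positive integer weights and no isolated node arises in this way: create $w_e$ items for each edge $e$.

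We write $n=|V|$, and $w(S)$ for the total weight of the edges of $G[S]$. Throughout, $D$ is fixed and
$$r=\lceil D/2\rceil .$$

**Definition 1** (Family-matching problems [4]). *A $D$-club is a non-empty set $S\subseteq V$ such that $G[S]$ has diameter at most $D$. A $D$-family-matching is a family $\mathcal S$ of disjoint $D$-clubs, and its score is $\sum_{S\in\mathcal S}w(S)$. The $D$-family-matching problem asks for the maximum score $\Phi_D(G)$. The $(k,D)$-family-matching problem asks for the maximum score $\Phi_{k,D}(G)$ subject to $|\mathcal S|=k$.*

A *$\rho$-approximation* is a polynomial time algorithm returning a solution whose score is at least the optimum divided by $\rho$. A randomized one must succeed with probability at least $2/3$.

### 2.2 Dense graphs without short cycles

**Definition 2** (Admissible exponent). *Let $r\ge2$. A real $\sigma\ge2$ is $r$-admissible if, for some constant $c$ and every integer $q\ge4$, one can build in time polynomial in $q$ a non-empty bipartite graph with girth greater than $2r$, maximum degree at most $q$, $N\le cq^\sigma$ nodes, and at least $qN/c$ edges.*

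We use two known constructions, with $p$ the power of two in $(q/4,q/2]$.

- For $r=2,3,5$, the incidence graphs of the classical projective plane, generalized quadrangle and generalized hexagon of order $p$ are $(p+1)$-regular, with $O(p^r)$ nodes and girth $2r+2$ (see [3]). Hence $\sigma=r$ is admissible.
- For every $r\ge3$, the explicit bipartite graph $CD(2r-3,p)$ of [12] is $p$-regular, with at most $2p^{(3r-2)/2}$ nodes and girth at least $2r+2$. Hence $\sigma=(3r-2)/2$ is admissible.

The *Erdős girth conjecture* [9] asserts that, for every $r$, there are $N$-node graphs with girth greater than $2r$ and $\Omega(N^{1+1/r})$ edges.

## 3 The family-matching problems are very hard to approximate

The proofs for this section are in Appendix B. Theorems 1, 2 and 4 hold with weights in $\{1,n^2\}$, and so for clusterings of polynomially many items.

### 3.1 Polynomial lower bounds when D ≥ 3

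Our main result turns every admissible exponent into a lower bound.

**Theorem 1.** *Let $D\ge3$, let $\sigma$ be $r$-admissible, and let $\varepsilon>0$. Unless NP ⊆ BPP, the $D$-family-matching problem has no $n^{1/\sigma-\varepsilon}$-approximation, even randomized. In particular, this excludes the ratio $n^{1/r-\varepsilon}$ for $D\in\{3,4,5,6,9,10\}$, and the ratio $n^{2/(3r-2)-\varepsilon}$ for all $D\ge3$.*

A larger girth makes randomness unnecessary, at the price of a smaller exponent.

**Theorem 2.** *Let $D\ge3$. Unless P = NP, the $D$-family-matching problem has no $n^{1/(4D)}$-approximation.*

### 3.2 No constant ratio when D = 2

**Theorem 3.** *Unless P = NP, the $2$-family-matching problem has no constant-ratio approximation. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, it has no $2^{(\log n)^{1-\varepsilon}}$-approximation, for any $\varepsilon\in(0,1)$.*

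### 3.3 Prescribing the number of meta-clusters is harder

**Theorem 4.** *Let $k\ge1$, $D\ge2$ and $\varepsilon>0$ be fixed. Unless P = NP, the $(k,D)$-family-matching problem has no $n^{1-\varepsilon}$-approximation.*

By Theorems 2, 3 and 4, neither problem is in APX for any $D\ge2$, unless P = NP.

## 4 Approximation algorithms for general intersection graphs

The proofs for this section are in Appendix C.

**Theorem 5.** *Let $D\ge1$. A deterministic polynomial time algorithm computes a $D$-family-matching of score at least $w(V)/(128\,r^2n^{1/r})$. It is therefore an $O(n^{1/r})$-approximation.*

The new case is that of odd $D$. In place of balls around a node, the algorithm uses level sets of random walks started at the two ends of an edge.

**Lemma 1.** *Let $D\ge2$. The $(k,D)$-family-matching problem has an $n/2$-approximation, even when $k\le n$ is part of the input.*

Lemma 1 matches Theorem 4. For the other problem, we obtain the following.

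**Corollary 1.** *Unless NP ⊆ BPP, the exponent $1/\lceil D/2\rceil$ of Theorem 5 cannot be decreased for $D\in\{3,4,5,6,9,10\}$. If the girth conjecture holds and NP ⊄ P/poly, it cannot be decreased for any $D\ge3$.*

## 5 Outlook

For $D=3$ and $D=4$, the two largest diameters in the experiments of [4], the optimal approximation exponent is $1/2$. Guarantees with a smaller exponent must therefore exploit the structure of the clusterings being compared.

Three points are not settled here. The exact exponent for $D=7,8$ and $D\ge11$ is obtained only under the girth conjecture. The reductions giving exact exponents for $\Phi_D$ are randomized. Finally, Theorem 3 does not match the linear upper bound for $D=2$.

## A Appendix - Table of notations

| Notation | Definition |
|---|---|
| $G$, $n$ | Intersection graph and its number of nodes |
| $r$ | $\lceil D/2\rceil$ |
| $\Gamma$, $\omega$ | Instance of the clique problem and its clique number |
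| $H$, $N$ | High-girth bipartite graph and its number of nodes |
| $C$ | Core graph, from which $G$ is built |
| $h^+$, $h^-$ | Bounds on the number of heavy edges kept in positive and negative instances |

## B Appendix - The family-matching problems are very hard to approximate

### B.1 Common tools

We use the following theorem [11, 18]. For every $\delta\in(0,1/2)$, given a graph $\Gamma$ on $q$ nodes, it is NP-hard to distinguish
$$\omega\ge q^{1-\delta}\qquad\text{from}\qquad\omega\le q^\delta. \tag{1}$$

Except in Section B.4, some edges are declared *heavy* and get weight $n^2$. All others get weight $1$. A family-matching that keeps $h$ heavy edges inside its sets has score in $[n^2h,\,n^2(h+1))$.

Suppose that some solution of each positive instance keeps at least $h^+$ heavy edges, and that every solution of each negative instance keeps at most $h^-$. Comparing the returned score with $n^2(h^-+1)$, a $\rho$-approximation distinguishes the two cases whenever
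$$\rho\le h^+/(h^-+1). \tag{2}$$
We call the right-hand side the *gap*.

The next two lemmas extend a bipartite *core* $C$, with sides $X$ and $Y$, so that the diameter constraint matters only for chosen pairs.

**Lemma 2** (Completion for even diameter). *Let $D=2r\ge2$, and let some pairs of $X\times Y$ be called demands. One can build in polynomial time a bipartite supergraph $G$ of $C$, on $r|V(C)|+2$ nodes, such that:*

*(a) if $T\subseteq V(C)$ and every demand inside $T$ is at distance at most $D$ in $C[T]$, then $T$ is contained in a $D$-club of $G$;*

*(b) every path of $G$ of length at most $D$ between the two nodes of a demand is a path of $C$.*

*Proof of Lemma 2.* Attach to each core node $v$ a new path of length $r-1$, ending at a *tip* $\tau(v)$. If $r=1$, then $\tau(v)=v$. Join $\tau(x)$ to $\tau(y)$ for every $(x,y)\in X\times Y$ that is not a demand. Add two adjacent nodes $\alpha,\beta$. Join $\alpha$ to all of $\tau(X)$, and $\beta$ to all of $\tau(Y)$. The result is bipartite.

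(a) Take $T$, its attached paths, $\alpha$ and $\beta$. The nodes on paths attached to $X$ are within distance $r$ of $\alpha$, hence within $2r$ of each other. The same holds for $Y$ and $\beta$. Both $\alpha$ and $\beta$ are within $r+1\le2r$ of every node.

Consider now a node on the path of $x\in X$ and a node on the path of $y\in Y$, at distances $i$ and $j$ from their tips. They are within $i+j+3$ of each other. This is at most $2r$ unless they are $x$ and $y$ themselves. In that case, either $(x,y)$ is a demand and the hypothesis applies, or the edge $\tau(x)\tau(y)$ gives a path of length $2r-1$.

(b) By parity, the path has length at most $2r-1$. If it is not a path of $C$, it contains a subpath between two distinct core nodes that has no core edge and no inner core node. This subpath traverses both attached paths and at least one more edge, so its length is at least $2r-1$. It is therefore the whole path, and an added edge joins the two tips. No such edge was added for a demand. □

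**Lemma 3** (Completion for odd diameter). *Let $D=2r-1\ge3$, let $\Gamma$ have $q$ nodes, and let $\chi:V(C)\to V(\Gamma)$ assign colors to the core nodes. Say that two core nodes clash if they lie on the same side and their colors are distinct and non-adjacent in $\Gamma$. One can build in polynomial time a bipartite supergraph $G$ of $C$, on at most $r|V(C)|+2q^2$ nodes, such that:*

*(a) every $T\subseteq V(C)$ without a clash is contained in a $D$-club of $G$;*

*(b) every path of $G$ of length at most $D$ between two clashing nodes is a path of $C$.*

*Proof of Lemma 3.* Attach to each core node $v$ a path of length $r-2$, with tip $\tau(v)$. For every clique $e$ of $\Gamma$ of size one or two, add two *hubs* $\alpha_e,\beta_e$. Join $\alpha_e$ to $\tau(x)$ for all $x\in X$ with $\chi(x)\in e$. Join $\beta_e$ to $\tau(y)$ for all $y\in Y$ with $\chi(y)\in e$. Join every $\alpha_e$ to every $\beta_{e'}$. The result is bipartite.

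(a) Take $T$, its attached paths and all hubs. The hubs are within distance $2$ of each other. A node on a path attached to $X$ is within $r-1$ of some $\alpha_e$, and similarly for $Y$ and some $\beta_e$. Thus every node is within $r+1\le D$ of every hub, and nodes on paths attached to opposite sides are within $2r-1$ of each other. Nodes on the paths of $x,x'\in T\cap X$ are within $2r-2$ of each other through $\alpha_{\{\chi(x),\chi(x')\}}$, which exists because there is no clash. The same holds for $Y$.

(b) By parity, the path has length at most $2r-2$. A subpath leaving the core, as in Lemma 2, traverses two attached paths and at least two more edges. It is therefore the whole path, and the two tips are adjacent to a common hub. This is impossible for clashing nodes. □

### B.2 Lower bounds from admissible exponents

This section proves Theorem 1. Fix a small $\delta>0$ with $1/\delta$ an integer. Constants may depend on $D,\sigma,c,\delta$, and limits are taken as $q\to\infty$.

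#### B.2.1 Odd diameter

Let $D=2r-1\ge3$, and let $\Gamma$ be an instance of (1) on $q$ nodes.

**Definition 3** (Construction for odd $D$). *Let $H$, with sides $X,Y$, be the graph of Definition 2 for $q$. Make the following choices independently.*

- *Each $x\in X$ gets a uniform color $\chi(x)\in V(\Gamma)$. All nodes of $Y$ get one fixed color.*
- *Each edge of $H$ is heavy with probability $1/2$, and deleted otherwise.*

*The core $C$ consists of $V(H)$ and the heavy edges. The graph $G$ is given by Lemma 3.*

Since $\sigma\ge2$, we have $n=O(q^\sigma)$.

**Lemma 4.** *If $\omega\ge q^{1-\delta}$, then with probability $1-o(1)$ some $D$-club contains at least $q^{1-\delta}N/(4c)$ heavy edges.*

*Proof of Lemma 4.* Fix a maximum clique $K$. The set $T=Y\cup\{x\in X:\chi(x)\in K\}$ has no clash, so it lies in a $D$-club. Let $Z$ count its heavy edges. Then $\mathbb EZ\ge q^{1-\delta}N/(2c)$.

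The variable $Z$ is a sum over $x\in X$ of independent variables in $[0,q]$, so $\operatorname{Var}Z\le q\,\mathbb EZ$. By Chebyshev's inequality, $\Pr[Z<\mathbb EZ/2]\le4q/\mathbb EZ$. This tends to zero, because $qN/c\le N^2$ gives $N\ge q/c$. □

**Lemma 5.** *Let $L=\lceil q^\delta\rceil$. With probability $1-o(1)$, every $D$-family-matching keeps at most $(2\omega+1)LN$ heavy edges.*

*Proof of Lemma 5.* For $T\subseteq V(H)$, let $h(T)$ and $d(T)$ count the heavy and the deleted edges of $H[T]$. We first show that, with probability $1-o(1)$:

(i) no node of $Y$ has $L$ neighbors in $H$ of the same color;

(ii) $h(T)\le2d(T)+L|T|$ for all $T\subseteq V(H)$.

Property (i) fails with probability at most $Nq\binom qLq^{-L}\le Nq/L!=o(1)$.

For (ii), each edge of $H[T]$ contributes a factor $\frac12(\frac32+\frac49)<1$ to $\mathbb E\,(3/2)^{h(T)-2d(T)}$. By Markov's inequality, a given $T$ violates (ii) with probability at most $(2/3)^{L|T|}$. The union bound gives $\sum_{t\ge1}(N(2/3)^L)^t=o(1)$.

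Assume (i) and (ii). Let $S$ be a $D$-club and $T=S\cap V(H)$. Consider two deleted edges $xy,x'y$ of $H[T]$, with $y\in Y$. If $x$ and $x'$ clash, then Lemma 3(b) and parity give a path of $C$ between them of length at most $2r-2$. It differs from the path $xyx'$, so $H$ has a cycle of length at most $2r$, a contradiction.

Hence the colors of the nodes of $T$ joined to $y$ by deleted edges form a clique. By (i), there are at most $\omega L$ such nodes. Thus $d(T)\le\omega L|T|$, and (ii) gives $h(T)\le(2\omega+1)L|T|$. Summing over disjoint clubs proves the lemma. □

#### B.2.2 Even diameter

Let $D=2r\ge4$. Here we reduce directly from 3-SAT. Let $\varphi$ have $\nu$ variables and $m$ clauses. Set $s=\nu+m+2$ and $q=s^{1/\delta}$.

**Definition 4** (Construction for even $D$). *Let $H$ be the graph of Definition 2 for $q$. For each $v\in V(H)$, the core $C$ contains $v$ and, for each of the $2\nu$ literals $z$, a node $v_z$ adjacent to $v$. Each edge $uv$ of $H$ receives, independently and uniformly, one of the following $m+2$ types.*

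- *Type heavy: add the heavy edge $uv$.*
- *Type check: add no edge, and make $\{u_z,v_{\neg z}\}$ a demand for every literal $z$.*
- *Type $\gamma$, for a clause $\gamma$: add the edges $u_zv_z$ for $z\in\gamma$, and make $\{u,v\}$ a demand.*

*The graph $G$ is given by Lemma 2.*

Placing $v_z$ on the side opposite to $v$ shows that $C$ is bipartite and that demands join opposite sides. We have $n=O(sN)=O(q^{\sigma+\delta})$.

**Lemma 6.** *If $\varphi$ is satisfiable, then with probability $1-o(1)$ some $D$-club contains at least $qN/(2cs)$ heavy edges.*

*Proof of Lemma 6.* Fix a satisfying assignment. Let $T$ consist of $V(H)$ and all nodes $v_z$ with $z$ true. No demand of a check edge lies inside $T$. The demand of an edge $uv$ of type $\gamma$ is served by the path $u\,u_z\,v_z\,v$, where $z\in\gamma$ is true.

By Lemma 2(a), one $D$-club contains all the heavy edges. Their number is binomial with mean at least $qN/(cs)\to\infty$. It is therefore at least half its mean with probability $1-o(1)$. □

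**Lemma 7.** *Let $L=\lceil(m+2)\ln(qN4^\nu)\rceil=O(s^2)$. If $\varphi$ is unsatisfiable, then with probability $1-o(1)$ every $D$-family-matching keeps at most $LN$ heavy edges.*

*Proof of Lemma 7.* We define when a type *accepts* a pair $(A,B)$ of sets of literals. The heavy type always accepts. The check type accepts if there is no $z\in A$ with $\neg z\in B$. Type $\gamma$ accepts if $\gamma\cap A\cap B\ne\emptyset$. These conditions are symmetric in $A$ and $B$.

**Claim 1.** *Every pair $(A,B)$ is rejected by some type.*

*Proof of Claim 1.* If the check type accepts, then $A\cap B$ contains no complementary literals. Some assignment therefore makes all of $A\cap B$ true. This assignment falsifies a clause $\gamma$, and type $\gamma$ rejects. □

**Claim 2.** *Let $S$ be a $D$-club, and set $A(v)=\{z:v_z\in S\}$. For every edge $uv$ of $H$ with $u,v\in S$, the type of $uv$ accepts $(A(u),A(v))$.*

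*Proof of Claim 2.* Suppose that a demand created by $uv$ lies inside $S$. By Lemma 2(b) and parity, its two nodes are joined inside $S$ by a path of $C$ of length at most $2r-1$. Contract every star $\{x\}\cup\{x_z\}_z$ to its center $x$. The path becomes a walk of $H$ between $u$ and $v$, of length at most $2r-1$. Since the girth exceeds $2r$, this walk uses the edge $uv$. So the path uses a core edge created by $uv$.

A check edge creates no core edge. Hence none of its demands lies inside $S$, and it accepts. For an edge of type $\gamma$, the demand $\{u,v\}$ lies inside $S$. Hence $u_z,v_z\in S$ for some $z\in\gamma$, and it accepts. □

Fix a set $T\subseteq V(H)$ of size $t\geq1$ spanning more than $Lt$ edges of $H$, and fix a set of literals for each node of $T$. By Claim 1 and independence, all edges of $H[T]$ accept with probability at most
$$e^{-Lt/(m+2)}\le(qN4^\nu)^{-t}.$$
There are at most $(N4^\nu)^t$ such choices. The probability that all edges accept for at least one choice is thus at most $\sum_{t\ge1}q^{-t}=o(1)$.

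Outside this event, Claim 2 shows that every $D$-club $S$ spans at most $L|S\cap V(H)|$ edges of $H$. Heavy edges are edges of $H$, so summing over disjoint clubs proves the lemma. □

We can now conclude.

*Proof of Theorem 1.* We may assume $\varepsilon<1/\sigma$. Both constructions take randomized polynomial time. Sampling the uniform choices from random bits changes the probabilities by $o(1)$.

For odd $D$, Lemmas 4 and 5 give $h^+=\Omega(q^{1-\delta}N)$ and $h^-=O(q^{2\delta}N)$. For even $D$, Lemmas 6 and 7 give the same bounds, because $s=q^\delta$. The gap is therefore $\Omega(q^{1-3\delta})$, while $n=O(q^{\sigma+\delta})$.

Choose $\delta$ so small that $(\sigma+\delta)(1/\sigma-\varepsilon)<1-3\delta$. Then (2) holds with $\rho=n^{1/\sigma-\varepsilon}$ for all large $q$. A randomized $\rho$-approximation would decide an NP-hard problem with bounded error. The particular cases follow from Section 2.2. □

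### B.3 Deterministic reductions

This section proves Theorem 2, so $r\ge2$. Take an instance of (1) with $\delta=1/(2D)$. Add isolated nodes until its order $q$ is the next power of two. The two cases now satisfy $\omega\ge q^{1-\delta}/2$ and $\omega\le q^\delta$. Identify $V(\Gamma)$ with $\mathbb F_q$.

Let $H$ be the explicit Lazebnik–Ustimenko graph of dimension $4r-3$ over $\mathbb F_q$ [12, Section 2]. Its sides $X,Y$ are copies of $\mathbb F_q^{4r-3}$, and its girth is at least $4r+2$. Every node has exactly one neighbor with any prescribed first coordinate. For $x\in X$, let $\chi(x)$ be its first coordinate.

**Definition 5** (Deterministic construction). *The heavy edges are the edges of $H$.*

- *If $D$ is odd, take $C=H$, give all of $Y$ one color, and apply Lemma 3.*
- *If $D$ is even, obtain $C$ from $H$ by adding, for each $(x,y)\in X\times Y$, a new path $Q_{xy}$ of length $2r-1$ from $x$ to $y$. Its middle nodes are the ends of its central edge. All pairs of $X\times Y$ are demands. When $\chi(x)$ and $\chi(x')$ are distinct and non-adjacent, a middle node of $Q_{xy}$ and a middle node of $Q_{x'y'}$ on opposite sides also form a demand. Apply Lemma 2.*

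We have $n=O(q^{4r-3})$ for odd $D$ and $n=O(q^{8r-6})$ for even $D$. In both cases $n=O(q^{4D-6})$.

**Lemma 8.** *Some $D$-club contains at least $\omega N/2$ heavy edges.*

*Proof of Lemma 8.* Let $X'$ be the set of nodes of $X$ with colors in a fixed maximum clique. Then $X'\cup Y$ spans $q|X'|=\omega N/2$ heavy edges. For odd $D$, apply Lemma 3(a). For even $D$, add all paths $Q_{xy}$ with $x\in X'$. They serve the demands in $X'\times Y$, and their middle nodes form no demand. Apply Lemma 2(a). □

**Lemma 9.** *Every $D$-family-matching keeps at most $(\omega+1)N$ heavy edges.*

*Proof of Lemma 9.* Let $S$ be a $D$-club, $T=S\cap V(H)$ and $d=\omega+1$. It suffices to show that $H[T]$ has at most $d|T|$ edges. Suppose otherwise. Repeatedly removing nodes of degree at most $d$ leaves a non-empty subgraph of minimum degree at least $d+1$.

Take an edge $ab$ of this subgraph. In the subgraph, start from each of $a$ and $b$ exactly $d$ non-backtracking walks of length $r$, with distinct first edges other than $ab$. One group ends at $x_1,\dots,x_d\in X$, and the other at $y_1,\dots,y_d\in Y$. The last step of a walk is not its first, and it has at least $d$ choices with distinct first coordinates. We can thus make the colors $\chi(x_i)$ distinct.

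Concatenating these walks gives non-backtracking walks of length $2r$ or $2r+1$. They are shortest paths, since a shorter path would create a cycle of length at most $4r+1$. Hence
$$\operatorname{dist}_H(x_i,x_j)=\operatorname{dist}_H(y_i,y_j)=2r\quad(i\ne j),\qquad \operatorname{dist}_H(x_i,y_j)=2r+1\quad(\text{all }i,j).$$
As $d>\omega$, we may assume that $\chi(x_1)$ and $\chi(x_2)$ are non-adjacent. There are two cases.

- *$D$ is odd.* The nodes $x_1,x_2$ clash and are at distance $2r>D$ in $C$. This contradicts Lemma 3(b).
- *$D$ is even.* By Lemma 2(b) and parity, $S$ contains a core path of length at most $2r-1$ from $x_i$ to $y_i$. This path cannot lie in $H$, so it traverses a whole added path and equals $Q_{x_iy_i}$. Thus $S$ contains a demand formed by middle nodes of $Q_{x_1y_1}$ and $Q_{x_2y_2}$. The ends of the first path are distinct from, and non-adjacent to, those of the second. The demand is therefore at distance at least $(r-1)+2+(r-1)=2r$ in $C$, and at least $2r+1$ by parity. This contradicts Lemma 2(b). □

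*Proof of Theorem 2.* By Lemmas 8 and 9, the gap is $\Omega(q^{1-2\delta})=\Omega(q^{1-1/D})$. Since $n^{1/(4D)}=O(q^{1-3/(2D)})$, inequality (2) holds for large $q$. The reduction is deterministic and takes polynomial time. □

### B.4 No constant ratio when D = 2

We use the following theorem [7]. For every sufficiently small $\xi>0$, it is NP-hard to distinguish $q$-node graphs with an induced 3-colorable subgraph on at least $(1-\xi)q$ nodes from those with no independent set of size at least $(1/9+\xi)q$.

Take $\xi\le1/100$ and pass to the complement $\Gamma$. In the positive case, three disjoint cliques cover at least $0.99q$ nodes. In the negative case, $\omega\le q/8$.

**Definition 6** (Construction for $D=2$). *Let $M=I+J/(2q)$, indexed by $V(\Gamma)$, where $J$ is the all-ones matrix. For $t\ge1$, the two sides of $G_t$ are copies of $V(\Gamma)^t$. Nodes $u,v$ on opposite sides are adjacent if, for every $i$, the nodes $u_i,v_i$ are equal or adjacent in $\Gamma$. The edge $uv$ has the integer weight $(2q)^t\prod_iM(u_i,v_i)$.*

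**Lemma 10.** *In the positive case, $\Phi_2(G_t)\ge(2q^2)^t\,1.15^t$.*

*Proof of Lemma 10.* Let the cliques be $K_1,K_2,K_3$, with $|K_i|=s_iq$. The two copies of each non-empty product $K_{i_1}\times\dots\times K_{i_t}$ induce a complete bipartite graph. These 2-clubs are disjoint, and their total score is
$$(2q^2)^t\Big(\sum_{i=1}^3\big(s_i+s_i^2/2\big)\Big)^t.$$
The inner sum is at least $0.99+0.99^2/6>1.15$. □

**Lemma 11.** *In the negative case, $\Phi_2(G_t)\le(2q^2)^t(9/8)^t$.*

*Proof of Lemma 11.* A 2-club containing an edge induces a complete bipartite graph, say with sides $A,B$. Let $A_i,B_i$ be their projections on coordinate $i$. Then $K=A_i\cap B_i$ is a clique of $\Gamma$, so $|K|\le q/8$.

Let $f$ be a Euclidean unit vector indexed by $A_i$ or by $B_i$. Let $f_K$ and $f'$ be its parts inside and outside $K$. We have $\|f\|_1\le\sqrt{q/8}\,\|f_K\|_2+\sqrt q\,\|f'\|_2$. Using $(a+b)^2\le2a^2+2b^2$, we get
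$$\Psi(f):=\|f_K\|_2^2+\frac{\|f\|_1^2}{2q}\le\frac98\|f_K\|_2^2+\|f'\|_2^2\le\frac98 .$$
For unit vectors $f$ on $A_i$ and $g$ on $B_i$, it follows that
$$f^{\mathsf T}M[A_i,B_i]\,g\le\|f_K\|_2\|g_K\|_2+\frac{\|f\|_1\|g\|_1}{2q}\le\frac{\Psi(f)+\Psi(g)}2\le\frac98 .$$

The operator norm is multiplicative under tensor products. Therefore
$$\frac{w(A\cup B)}{(2q)^t}=\mathbf 1_A^{\mathsf T}\Big(\bigotimes_{i=1}^tM[A_i,B_i]\Big)\mathbf 1_B\le\Big(\frac98\Big)^t\sqrt{|A||B|}\le\Big(\frac98\Big)^t\frac{|A|+|B|}2 .$$
We sum over disjoint clubs and use $n=2q^t$. □

*Proof of Theorem 3.* The ratio between the bounds of Lemmas 10 and 11 exceeds $1.02^t$. Taking $t$ constant proves the first statement. For the second, take $t=\lceil(\log q)^{1/\varepsilon}\rceil$. The reduction then takes quasi-polynomial time, and $(\log n)^{1-\varepsilon}=O\big((\log q)^{(1-\varepsilon^2)/\varepsilon}\big)=o(t)$. □

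### B.5 Prescribing the number of meta-clusters is harder

*Proof of Theorem 4.* We may assume $\varepsilon<1$. Let $\Gamma$ be an instance of (1) with $\delta=\varepsilon/3$. The core is a matching of heavy edges.

- *$D$ is even.* Take an edge $x_ay_a$ for each $a\in V(\Gamma)$. Make $(x_a,y_b)$ a demand when $a,b$ are distinct and non-adjacent, and apply Lemma 2. No core path joins a demand. Hence a set of heavy edges fits in a $D$-club exactly when its indices form a clique. The maximum number of heavy edges in a club is $\omega$.
- *$D$ is odd.* Take an edge $x_{ab}y_{ab}$ for each $(a,b)\in V(\Gamma)^2$. Set $\chi(x_{ab})=a$ and $\chi(y_{ab})=b$, and apply Lemma 3. No core path joins clashing nodes. Hence a set of heavy edges fits in a $D$-club exactly when its first indices form a clique and its second indices form a clique. The maximum number is $\omega^2$.

Add $k-1$ new components, each a single edge of weight $1$, so that any club of the original graph extends to a solution with exactly $k$ sets.

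Let $R=q$ in the first case and $R=q^2$ in the second. Then $n=O(R)$, $h^+=R^{1-\delta}$ and $h^-=kR^\delta$. The gap is $\Omega(R^{1-2\varepsilon/3})$, which exceeds $n^{1-\varepsilon}$ for large $q$. □

## C Appendix - Approximation algorithms for general intersection graphs

### C.1 The D-family-matching problem

Let $G$ have at least one edge and no isolated node. Let $d(x)$ be the weighted degree of $x$, and let $\operatorname{vol}(S)=\sum_{x\in S}d(x)$. With $w_{xy}=0$ for non-edges, set
$$\pi(x)=\frac{d(x)}{\operatorname{vol}(V)},\quad \mu(x,y)=\frac{w_{xy}}{\operatorname{vol}(V)},\quad P(x,y)=\frac{w_{xy}}{d(x)},\quad \kappa_j(a,x)=\frac{P^j(a,x)}{\pi(x)} .$$
Thus $\mu$ is a symmetric probability distribution on ordered pairs, and $\mu(x,y)=\pi(x)P(x,y)$.

**Definition 7** (Candidates). *For an edge $ab$, let*
$$f_{ab}(x)=\max_{0\le j\le r-1}\max\{\kappa_j(a,x),\kappa_j(b,x)\}.$$
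*A candidate is a non-empty set of the form $\{x:f_{ab}(x)\ge s\}$ with $s>0$.*

There are at most $n$ candidates per edge. They can be listed in polynomial time with exact rational arithmetic.

**Lemma 12.** *Every candidate is a $(2r-1)$-club, and hence a $D$-club.*

*Proof of Lemma 12.* By symmetry of $\mu$, we have $\kappa_j(a,x)=\sum_yP(x,y)\kappa_{j-1}(a,y)$ for $j\ge1$. So if $\kappa_j(a,x)\ge s$, some neighbor $y$ of $x$ has $\kappa_{j-1}(a,y)\ge s$. The function $\kappa_0(a,\cdot)$ vanishes outside $a$. Iterating gives a walk of length $j$ from $x$ to $a$ inside the candidate.

Thus every node of the candidate reaches $a$ or $b$, inside the candidate, in at most $r-1$ steps. Since $a$ and $b$ are adjacent, the diameter is at most $2r-1$. □

**Lemma 13.** *Some candidate $S$ satisfies $w(S)\ge\operatorname{vol}(S)/(128\,r^2n^{1/r})$.*

*Proof of Lemma 13.* Let $\theta=n^{1/r}$. Let $\eta$ be the maximum, over candidates, of
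$$\frac{\mu(S\times S)}{\pi(S)}=\frac{2w(S)}{\operatorname{vol}(S)}.$$
Suppose for a contradiction that $\eta<1/(64r^2\theta)$.

Integrate the inequality $\mu(S\times S)\le\eta\,\pi(S)$ over the threshold $s$. Each of the $2r$ functions defining $f_{ab}$ has mean $1$ under $\pi$. So, for every edge $ab$,
$$\sum_{x,y}\mu(x,y)\min\{f_{ab}(x),f_{ab}(y)\}\le\eta\sum_x\pi(x)f_{ab}(x)\le2r\eta. \tag{3}$$

Let $v_0,\dots,v_r$ be the random walk with transition matrix $P$ and initial distribution $\pi$. This walk is stationary.

**Claim 3.** $\Pr[\kappa_{r-1}(v_0,v_{r-1})\le8\theta]\ge3/4$.

*Proof of Claim 3.* For $1\le j\le r-1$, let $\mathcal E_j$ be the event $\theta\,\kappa_j(v_0,v_j)>\kappa_{j-1}(v_0,v_{j-1})$. Condition on $v_0=a$, and fix a neighbor $b$ of $a$. The pair $(v_{j-1},v_j)$ equals $(x,y)$ with probability $\mu(x,y)\kappa_{j-1}(a,x)$. If $\mathcal E_j$ holds for this pair, then, since $\theta\ge1$,
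$$\kappa_{j-1}(a,x)\le\theta\min\{\kappa_{j-1}(a,x),\kappa_j(a,y)\}\le\theta\min\{f_{ab}(x),f_{ab}(y)\}.$$
By (3), $\Pr[\mathcal E_j]\le2r\eta\theta$. The union of these events has probability less than $1/32$.

Also, $\Pr[\pi(v_0)<1/(8n)]\le1/8$. Outside all these events, $\kappa_0(v_0,v_0)=1/\pi(v_0)\le8n$, and each step divides the value by at least $\theta$. Hence $\kappa_{r-1}(v_0,v_{r-1})\le8n/\theta^{r-1}=8\theta$. □

Call the walk *good* if both $\kappa_{r-1}(v_0,v_{r-1})$ and $\kappa_{r-1}(v_1,v_r)$ are at most $8\theta$. By Claim 3 and stationarity, it is good with probability at least $1/2$.

Let $\tilde\kappa$ equal $\kappa_{r-1}$ where the latter is at most $8\theta$, and $0$ elsewhere. Let $g(a,y)$ be the probability that the walk is good, starts at $a$ and ends at $y$. Summing over $v_{r-1}=x$, or over $v_1=b$, gives two bounds:
$$g(a,y)\le\pi(a)\sum_x\tilde\kappa(a,x)\mu(x,y),\qquad g(a,y)\le\pi(y)\sum_b\mu(a,b)\tilde\kappa(b,y).$$

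We apply the Cauchy–Schwarz inequality and then use each bound once:
$$\frac14\le\Big(\sum_{a,y}g(a,y)\Big)^2\le\sum_{a,y}\frac{g(a,y)^2}{\pi(a)\pi(y)}\le\sum_{a,b}\mu(a,b)\sum_{x,y}\mu(x,y)\,\tilde\kappa(a,x)\tilde\kappa(b,y).$$
For every edge $ab$, we have $\tilde\kappa(a,x)\tilde\kappa(b,y)\le8\theta\min\{f_{ab}(x),f_{ab}(y)\}$. By (3), the right-hand side above is at most $16r\theta\eta<1/4$, a contradiction. □

*Proof of Theorem 5.* While the current graph has an edge, do the following.

1. Discard its isolated nodes and list its candidates.
2. Add to the solution a candidate $S$ maximizing $w(S)/\operatorname{vol}(S)$.
3. Delete the nodes of $S$.

There are at most $n$ rounds. Each current graph is an induced subgraph of $G$, so by Lemma 12 the chosen sets are disjoint $D$-clubs of $G$.

A round deletes edges of total weight at most $\operatorname{vol}(S)$, measured in the current graph. By Lemma 13, this is at most $128r^2n^{1/r}w(S)$. Every edge is eventually deleted, so summing over the rounds gives the claimed score. The ratio follows from $\Phi_D(G)\le w(V)$. □

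### C.2 The (k,D)-family-matching problem

*Proof of Lemma 1.* For a node $v$, let $s(v)$ be the total weight of its $n-k$ heaviest incident edges, or of all of them if there are fewer. Take the corresponding star for a node maximizing $s(v)$. It is a 2-club with at most $n-k+1$ nodes, so we can add $k-1$ singletons.

In any solution with $k$ non-empty sets, each node has at most $n-k$ neighbors in its own set. Hence
$$\Phi_{k,D}(G)\le\frac12\sum_vs(v)\le\frac n2\max_vs(v).\qquad\square$$

### C.3 Optimality of the exponent

*Proof of Corollary 1.* The first statement is contained in Theorem 1. For the second, assume the girth conjecture, and let $N_0=q^r$ with $q$ large. Every graph has a bipartite subgraph with at least half of its edges. After discarding edges if necessary, we get a bipartite graph on $N_0$ nodes, of girth greater than $2r$, with between $c_0qN_0$ and $qN_0$ edges for a constant $c_0>0$.

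Split each node of degree $d$ into $\lceil d/q\rceil$ nodes of degree at most $q$. This does not decrease the girth, and it leaves at most $3N_0$ nodes. The resulting graph meets the requirements of Definition 2 with $\sigma=r$, except for efficient constructibility.

These graphs depend only on $q$, so they can be given as polynomial advice to the reductions of Section B.2. An $n^{1/r-\varepsilon}$-approximation would then give NP ⊆ BPP/poly = P/poly. □
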